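# Minimizing the Gini Index of Stochastic Linear Classifiers in Closed Form

Claude

*Autonomous unpublished manuscript*

## Abstract

Jurgenson and Mansour (2018) approximate the stochastic linear classifier of least Gini index by grid search. We show that the exact minimizer has a closed form, computable in linear time, whose optimality follows from one application of the Cauchy–Schwarz inequality. We also give short proofs of the guarantees for their individual algorithms. One of these algorithms fails as printed, and we give a counterexample and a repair with the same running time.

## 1. Introduction

A top-down decision tree learner repeatedly searches for the split of a leaf that most reduces an impurity measure, such as the Gini index. For hyperplane splits this search is difficult. Jurgenson and Mansour (2018), henceforth JM, made it tractable by using *stochastic linear classifiers*, which send an input $x$ to one child with probability $(1+w\cdot x)/2$ and otherwise to the other.

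Their main result, Theorem 6.2, concerns $N$ weighted examples in $\mathbb R^d$. It states that the Gini index can be minimized to within $\epsilon$ in time $O(Nd+d/\epsilon)$ or $O(Nd+\epsilon^{-2}\log\epsilon^{-1})$, and exactly in time $O(Nd)$ in a degenerate case. The proof occupies their Appendices C–F. It divides the domain into four regions, bounds the objective on trapezoidal cells in each, and solves several constrained optimization problems.

**Our Contributions:** On the unit sphere, the drop in the Gini index is the square of a linear form divided by a positive definite quadratic form. Such a ratio can be maximized without any search.

1. We compute the exact optimum in time $O(Nd)$ on every input (Theorem 5.1). This meets all the accuracy and time bounds of JM's theorem at once, with $\epsilon=0$. The whole proof is identity (1) and inequality (2).
2. JM's theorem also names three particular algorithms. We prove its claims for `DependentWGI` and `FixedPSearchQ`. Its claim for `FixedPQ` is false as printed, and we prove it after adding $O(1/\epsilon)$ candidates to that algorithm's list.
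3. We recover JM's boosting guarantee, their Theorem 6.4, with a smaller tree.

Sections 2 and 3 cover earlier work and notation. Section 4 derives the identity, and Section 5 solves the optimization problem. The appendices prove items 2 and 3. Item 1 does not depend on them.

## 2. Related Work

The closest work is JM; see also the thesis of Jurgenson (2017). The model is theirs, as is the observation that an optimum lies in the span of two data averages. We know of no later proof of their theorem, and we use none of their lemmas.

Our tools are classical. The expression of the impurity drop as a between-children variance appears in Breiman et al. (1984), and Klusowski (2020) writes it as a squared correlation. The maximization in Theorem 5.1 is the calculation behind the linear discriminant of Fisher (1936). Fisher's ratio has itself been used to choose oblique splits; see Price et al. (2026). What we add is that, for stochastic linear classifiers, the Gini objective is exactly a ratio of this type, and its matrix is a rank-one perturbation of the identity.

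The boosting view of top-down learning is due to Kearns and Mansour (1999). Appendix C follows Blanc et al. (2022) in bounding the drop by a squared covariance and averaging over leaves. It then solves a recurrence that is standard in the analysis of greedy algorithms.

## 3. Model

Fix a node, and let $(x,y)$ follow its distribution $D_v$ on $N$ examples, with $x\in\mathbb R^d$, $\|x\|=1$ and $y\in\{0,1\}$. Norms are Euclidean. Arithmetic operations and square roots have unit cost, as in JM. Put
$$\rho=\mathbb E[y],\qquad a=\mathbb E[x],\qquad b=\mathbb E[yx],\qquad c=b-\rho a=\mathbb E[y(x-a)].$$
These can be computed in time $O(Nd)$. If $c\neq0$ then $x$ is not almost surely equal to $a$, so $1-\|a\|^2=\mathbb E\|x-a\|^2>0$.

**Splitting criterion** The *purity* of a node is its probability of a positive label. A node of purity $r$ has Gini index $G(r)=4r(1-r)$.

## 4. Stochastic Linear Classifier

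A vector $w$ is *feasible* if $\|w\|\le1$. Its classifier $h_w(x)\in\{0,1\}$ equals $1$ with probability $(1+w\cdot x)/2$, using fresh randomness. Thus
$$P_w=\Pr[h_w=1]=\frac{1+a\cdot w}{2},\qquad Q_w=\Pr[h_w=1,\,y=1]=\frac{\rho+b\cdot w}{2}.$$
The objective is the weighted Gini index of the two children,
$$WGI_w=P_w\,G\!\left(\frac{Q_w}{P_w}\right)+(1-P_w)\,G\!\left(\frac{\rho-Q_w}{1-P_w}\right),$$
where a child of probability zero contributes zero. Minimizing it is the same as maximizing the *gain* $g(w)=G(\rho)-WGI_w$.

If $P_w\in\{0,1\}$ the gain is zero. Otherwise let $\kappa=Q_w-\rho P_w=(c\cdot w)/2$. The children have purities $\rho+\kappa/P_w$ and $\rho-\kappa/(1-P_w)$. Expand $G(\rho+z)=G(\rho)+4(1-2\rho)z-4z^2$ at both. The linear terms cancel in the weighted sum, leaving
$$g(w)=\frac{4\kappa^2}{P_w(1-P_w)}=\frac{4(c\cdot w)^2}{1-(a\cdot w)^2}. \tag{1}$$

## 5. Exactly Minimizing the Gini Index

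**Theorem 5.1** *If $c=0$, every feasible $w$ minimizes $WGI_w$. Otherwise both $w^*$ and $-w^*$ are minimizers, where*
$$w^*=\frac{u}{\|u\|},\qquad u=c+\frac{a\cdot c}{1-\|a\|^2}\,a,$$
*and their gain is $4\,c\cdot u\ge4\|c\|^2$. In particular, an exact minimizer can be computed in time $O(Nd)$.*

**Proof** If $c=0$ the gain vanishes identically. Otherwise $\|a\|<1$, so $M=I-aa^\top$ is positive definite. Since $a\cdot u=(a\cdot c)/(1-\|a\|^2)$, we have $Mu=c$, and in particular $u\ne0$. For feasible $w$, Cauchy–Schwarz in the inner product defined by $M$ gives
$$(c\cdot w)^2=(u^\top Mw)^2\le(u^\top Mu)(w^\top Mw)\le(c\cdot u)\bigl(1-(a\cdot w)^2\bigr). \tag{2}$$
Both inequalities are equalities at $w=\pm u/\|u\|$. By (1), these vectors maximize the gain, with value $4\,c\cdot u$. ■

This solves the optimization problem. We now turn to the guarantees for JM's own algorithms, keeping their standing assumption $a\ne0$. An *$\epsilon$-approximation* is a feasible $w$ whose $WGI_w$ exceeds the minimum by at most $\epsilon$. For $\epsilon\in(0,1)$, their grids have $n=\lceil100/\epsilon\rceil$ steps.

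**Algorithm `DependentWGI`:** When $b=\lambda a$, return $a/\|a\|$.

**Algorithm `FixedPSearchQ`:** When $a,b$ are linearly independent, let $e_1=a/\|a\|$ and $e_2$ be their Gram–Schmidt basis. Return the best of the *grid vectors*
$$s\,e_1\pm\sqrt{1-s^2}\,e_2,\qquad s=-1+\frac{2i}{n},\quad i=0,\dots,n. \tag{3}$$
These have $P_w=(1+s\|a\|)/2$. The algorithm also tries the unit vectors of this plane with $P_w\in\{\rho,1-\rho\}$, when they exist.

**Algorithm `FixedPQ`:** When $a,b$ are linearly independent, let $p$ range over the same $n+1$ values $(1+s\|a\|)/2$, together with $\rho$ and $1-\rho$. Put $q_\pm=(\rho\pm\|b\|)/2$. For each $p$, list the pairs $(p,q)$ obtained by dividing each of the intervals
$$[\max(0,p+\rho-1,q_-),\ \min(\rho p,q_+)],\qquad[\max(\rho p,q_-),\ \min(\rho,p,q_+)] \tag{4}$$
into $n$ equal steps. Sort the list by weighted Gini index, find the first pair that equals $(P_w,Q_w)$ for a feasible $w$, and return the shortest such $w$. (JM's formula for this vector yields $-w$, which is harmless because $g$ is even.)

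**Algorithm `FixedPQ+`:** This is our repair. Run `FixedPQ` with the pairs $(P_w,Q_w)$ of the grid vectors (3) added to its list.

**Theorem 5.2 (JM's Theorem 6.2, corrected)** *If $b=\lambda a$, then `DependentWGI` finds an optimum in time $O(Nd)$. If $a,b$ are linearly independent, then `FixedPSearchQ` finds an $\epsilon$-approximation in time $O(Nd+d/\epsilon)$, and `FixedPQ+` finds one in time $O(Nd+\epsilon^{-2}\log\epsilon^{-1})$. Each of the three outputs has gain at least $2\|c\|^2$.*

The proof is in Appendix A. Appendix B shows that a correction is necessary.

**Theorem 5.3** *For every $\epsilon\in(0,1/8]$ there is a sample of four points, with $a,b$ linearly independent, on which `FixedPQ` has gain $0$ while the optimal gain exceeds $1/8$.*

Finally, consider growing a tree for a target $f$ under an input distribution $D$. The *weight* of a leaf is the probability of reaching it. The top-down learner obtains a classifier for each leaf from an oracle, and splits the leaf with the largest product of weight and gain. At the end, each leaf receives a predictor at least as accurate as its majority label. Appendix C proves the following.

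**Theorem 5.4** *Let $\gamma\in(0,1/2]$. Suppose that under every input distribution some feasible $w$ has $\Pr[h_w(x)\ne f(x)]\le1/2-\gamma$. Let the oracle be the formula of Theorem 5.1, or the algorithms of Theorem 5.2 with any $\epsilon\in(0,1)$. Then the tree with $t$ leaves has error at most $1/(2+4\gamma^2\ln t)$.*

Hence $t\ge\exp(1/(4\gamma^2\delta))$ gives error below $\delta$. This implies JM's Theorem 6.4, whose threshold is $\exp(C/(\gamma^2\delta^2))$ for a constant $C$.

## 6. Conclusion

The Gini-optimal stochastic linear split is the covariance vector $c$, shifted along the mean $a$ and normalized. Finding it requires no discretization and no separate treatment of dependent $a$ and $b$. The formula relies on $G$ being quadratic, and we make no claim of a closed form for other splitting criteria.

## Appendix A. The Approximation Algorithms

This appendix proves Theorem 5.2.

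**Lemma A.1** *The gain $g$ is convex and $2$-Lipschitz on the unit ball.*

**Proof** The Gini index of a child is four times its label variance, and a variance is the least mean squared error of a constant predictor. Therefore
$$WGI_w=\min_{r_0,r_1\in[0,1]}2\,\mathbb E\bigl[(1+w\cdot x)(y-r_1)^2+(1-w\cdot x)(y-r_0)^2\bigr].$$
Each function under the minimum is affine in $w$, with gradient $2\,\mathbb E[x((y-r_1)^2-(y-r_0)^2)]$ of norm at most $2$. Their minimum is thus concave and $2$-Lipschitz. ■

**Algorithm correctness** If $b=\lambda a$, then either $c=0$ or $u$ is a multiple of $a$. By Theorem 5.1, `DependentWGI` is optimal and has gain at least $4\|c\|^2$.

Now let $a,b$ be independent, so that $c\neq0$. The grid vectors are the vertices of a polygon that contains the origin and is inscribed in the unit circle of $\operatorname{span}(a,b)$. Consecutive vertices at angles $0\le\theta<\theta'\le\pi$ from $e_1$ satisfy
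$$\frac1n=\frac{\cos\theta-\cos\theta'}2=\sin\frac{\theta'+\theta}2\,\sin\frac{\theta'-\theta}2\ge\sin^2\frac{\theta'-\theta}2.$$
The side joining them is therefore at distance $\cos\frac{\theta'-\theta}2\ge1-1/n$ from the origin. The lower half is symmetric, so the polygon contains the disc of radius $1-1/n$.

The output $\hat w$ of either `FixedPSearchQ` or `FixedPQ+` is at least as good as every vertex. By convexity,
$$g(\hat w)\ge g\bigl((1-1/n)v\bigr)\qquad\text{for every unit }v\in\operatorname{span}(a,b).$$
With $v=w^*$, the Lipschitz bound gives $g(\hat w)\ge g(w^*)-2/n\ge g(w^*)-\epsilon$. With $v=c/\|c\|$, identity (1) gives $g(\hat w)\ge4(1-1/n)^2\|c\|^2\ge2\|c\|^2$.

**Time complexity** Computing $\rho,a,b$, the basis $e_1,e_2$ when needed, and their inner products costs $O(Nd)$. This covers `DependentWGI`. Algorithm `FixedPSearchQ` then evaluates $O(n)$ vectors in time $O(d)$ each.

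For `FixedPQ+`, the shortest vector with given $(P_w,Q_w)$ lies in $\operatorname{span}(a,b)$, since projecting onto this plane preserves both values. Its coordinates in $e_1,e_2$ and the pair $(P_w,Q_w)$ determine each other through a $2\times2$ linear system. Each of the $O(n^2)$ pairs can thus be generated, scored and tested for feasibility in time $O(1)$. Sorting costs $O(n^2\log n)$, and writing the output costs $O(d)$. ■

## Appendix B. A Counterexample for `FixedPQ`

This appendix proves Theorem 5.3. The attainable pairs $(P_w,Q_w)$ fill an ellipse, and a thin ellipse can cross a grid cell while missing all its corners. JM's Lemma E.2, which places the minimum norm over a cell at a corner, overlooks this possibility.

**Proof** For a small $\phi>0$, to be chosen below, let
$$a=\tfrac15(1,0,0),\qquad b=\tfrac{\sqrt2}5(\cos\phi,\sin\phi,0),\qquad m_1=2b,\qquad m_0=2(a-b).$$
Both $m_0$ and $m_1$ have norm less than $1$. For $y\in\{0,1\}$, give label $y$ to the two unit vectors $m_y\pm\sqrt{1-\|m_y\|^2}\,(0,0,1)$. The uniform distribution on these four points has $\rho=1/2$ and the stated $a,b$. By Theorem 5.1, the optimal gain is at least
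$$4\|c\|^2\ge4\left(\frac{\sqrt2}5-\frac1{10}\right)^2>\frac18.$$

Here $p\in[2/5,3/5]$ and $q_\pm=1/4\pm\sqrt2/10$, so the intervals (4) are $[q_-,p/2]$ and $[p/2,q_+]$. The list does not depend on $\phi$, and each of its pairs has the form
$$p=\frac12+\frac s{10},\qquad q=\frac14+\frac{\sqrt2}{10}\,\sigma,\qquad\sigma=\tau+\frac{(1-|\tau|)s}{2\sqrt2},$$
with rational $s,\tau\in[-1,1]$. A feasible $w$ attaining this pair satisfies
$$w_1=s,\qquad w_1\cos\phi+w_2\sin\phi=\sigma,$$
and hence $|\sigma-s|\le\|(\cos\phi-1,\sin\phi)\|\le\phi$.

Choose $\phi\in(0,1)$ smaller than every nonzero value of $|\sigma-s|$ on the finite list. An attainable listed pair then has $\sigma=s$. Since $\sqrt2$ is irrational, this forces $\tau=s$ and $(1-|s|)s=0$. If $s=\pm1$, feasibility forces $w=(s,0,0)$, so $\sigma=s\cos\phi\ne s$, a contradiction. Only the pair with $s=\sigma=0$ remains. It is on the list, and the algorithm returns $w=0$. ■

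The example also applies to the prose description of the grid in JM's Section 6, which subdivides before restricting to $[q_-,q_+]$. There every $q$ is rational, so $\sigma=s$ forces $s=0$ at once.

After a rotation, the example also meets JM's convention that one coordinate is a positive constant. Indeed, $m_0,m_1$ are independent, so their span contains a unit vector $e$ with $e\cdot m_0=e\cdot m_1>0$.

## Appendix C. The Boosting Guarantee

This appendix proves Theorem 5.4. The gain bounds above use only expectations, so they hold for any distribution at a leaf.

**Proof** Consider a leaf of positive weight and purity $\rho\in(0,1)$, with class means $m_1$ and $m_0$. Reweight its distribution so that each label has probability $1/2$. The error of $h_w$ is then $1/2-w\cdot(m_1-m_0)/4$, so the assumption gives $\|m_1-m_0\|\ge4\gamma$.

Since $c=\rho(1-\rho)(m_1-m_0)$, we get $\|c\|\ge\gamma G(\rho)$. By Theorem 5.1 or 5.2, the oracle's gain is at least $2\gamma^2G(\rho)^2$. This bound is trivial at a pure leaf.

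Let $G_t=\sum_l\mathrm{weight}(l)\,G(\rho_l)$ for the tree with $t$ leaves, where $\rho_l$ is the purity of leaf $l$. The chosen leaf does at least as well as the average leaf, so Jensen's inequality gives
$$G_t-G_{t+1}\ge\frac{2\gamma^2}t\sum_l\mathrm{weight}(l)\,G(\rho_l)^2\ge\frac{2\gamma^2}t\,G_t^2.$$
As long as $G_{t+1}>0$, dividing by $G_tG_{t+1}\le G_t^2$ gives $1/G_{t+1}-1/G_t\ge2\gamma^2/t$. Summing and using $G_1\le1$ yields $G_t\le1/(1+2\gamma^2\ln t)$, which also holds once $G_t=0$. Finally, $\min(r,1-r)\le G(r)/2$, so the error of the tree is at most $G_t/2$. ■
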